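# Testing for Directed Information Graphs from Slow Readings: A Doubly Exponential Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a network must be recorded to test an edge of its directed information graph when consecutive readings are at least $\tau$ apart. The nodes have a finite alphabet and update at unit rate in continuous time, and each update consults at most $d$ other nodes. The strength $\alpha$ of an edge is its time-averaged effect on the round-trip transition rates of its target, an effect which is nonzero for generic rates. In the worst case over the size of the network and its initial distribution, the recording time is $(1/\alpha)^{\exp(\Theta(\tau))}$. The upper bound is attained by one randomly timed probe that visits only the two endpoints, with all other nodes hidden. The lower bound, proved for binary nodes, $d\ge4$, large $\tau$ and small $\alpha$, holds even when every reading shows the whole network. We then consider $m$ nodes with bounded in-degree and with rates and edge strengths bounded below. With $b$ probes and fixed $\tau$, testing a hypothesized graph takes time $m/b$ and learning the graph takes time $(m/b)^2$, both up to logarithmic factors.

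## I. Introduction

Causal relations between processes are inferred from the order in which things happen, but the instrument is often slower than the system. A scanner may revisit a neuron only after it has changed state many times, and most neurons are never visited. Between two readings, an influence can travel through many intermediate nodes. It is then unclear whether a direct link can still be told from an indirect one or from a common cause.

Granger [1] expressed causality through prediction, and directed information [2] extends this idea beyond linear models. In a directed information graph (DIG) [3], [4], an edge is present when the directed information between two nodes, causally conditioned on all the others, is positive. The definition thus involves every node at every instant.

When such complete data are available, the statistical problem is well understood. Quinn *et al.* [4] give sample complexity bounds for empirical estimates. Kontoyiannis and Skoularidou [5] relate the plug-in estimator to a likelihood ratio test. Molavipour, Bassi and Skoglund [6] extend that test to a whole graph and show that the estimate converges at rate $1/n$ or $1/\sqrt n$, depending on whether the edge exists. They leave two problems open: the sample complexity of the test, and the case in which the whole network cannot be sampled. For the latter they point to the model of [7], in which the observer chooses the nodes to read. We treat the two problems together.

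Hidden nodes have been handled under structural restrictions, such as polytrees [8] or autoregressions with an acyclic latent part [9]. Slow sampling has been studied for linear models [10], [11], and random sampling times are a classical remedy for aliasing [12]. Aznagulov [13] uses random clocks with a minimum gap to detect nonequilibrium, and proves a lower bound that is exponential in the gap.

The closest work is that of Gaitonde, Moitra and Mossel [14], following [15]. They learn an Ising model from the exact times of its flips by means of a squared statistic of short flip cycles. Our edge statistic is an adaptation of theirs. The idea of combining locality with polynomial interpolation in time comes from work on learning quantum dynamics from short evolutions [16]. For that problem, [17] proves a lower bound at coarse time resolution for generators with many terms.

Our main result gives the cost of a sampling gap $\tau$ in continuous-time networks whose updates each consult a bounded number of nodes. A recording of length $(1/\alpha)^{\exp(O(\tau))}$ suffices to detect an edge whose effect on round-trip rates has strength $\alpha$. Only the two endpoints are read, the bound does not depend on the size of the network, and no stationarity or mixing is assumed. One might expect the true cost to be singly exponential, since correlations typically decay exponentially. We show that this is false in the worst case over network size and initial distribution: the double exponential is necessary, even with complete snapshots. For sparse networks with rates and edge strengths bounded below, we also show that testing a whole graph is quadratically cheaper than learning it, up to logarithmic factors.

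Section II sets up the model. Section III states the results and treats first a single edge and then an entire graph. Section IV lists what remains open. The longer proofs are in the appendices.

## II. Preliminaries

The network has $m$ nodes with values in an alphabet $\mathcal X$ of size $q$. Its state $X(t)\in\mathcal X^m$, $t\ge0$, has an arbitrary initial distribution. We write $x^{j\to y}$ for the state $x$ with its $j$-th entry replaced by $y$. Logarithms are natural, and $\|\cdot\|$ is the supremum norm of a function or the total variation norm of a signed measure.

**Assumption 1.** Each node $j$ has its own Poisson clock of rate one. When the clock rings, the node draws a set $S$ of at most $d$ other nodes from a fixed distribution. It then draws its new value from a fixed kernel $K_{j,S}(\cdot\mid x_j,x_S)$.

For $y\ne x_j$, let $c_j(x,y)$ be the resulting rate of the jump from $x$ to $x^{j\to y}$.

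**Assumption 2.** All rates $c_j(x,y)$ are positive.

The generator of the network is
$$Lf(x)=\sum_j\sum_{y\ne x_j}c_j(x,y)\,[f(x^{j\to y})-f(x)].$$
After a choice of time unit, the model includes all continuous-time Bayesian networks [18] with positive rates and in-degree at most $d$. It also includes dense networks, such as noisy voter models, in which a node has many parents but consults few at a time.

Asynchronous updates matter here. In discrete time, let $Y_{t+1}$ be a noisy copy of $X_t\oplus Z_t$, where $X$ and $Z$ are sequences of independent fair bits. Snapshots taken two or more steps apart are then pure noise.

For the stationary version of the network, the causally conditioned directed information rate is (see [19])
$$I(\mathbf X_i\to\mathbf X_j\,\|\,\mathbf X_{[m]\setminus\{i,j\}})=\mathbb E\sum_{y\ne X_j(0)}c_y\log\frac{c_y}{\hat c_y}.$$
Here $c_y=c_j(X(0),y)$, and $\hat c_y$ is its conditional mean given the past of all nodes except $i$. The adjacency matrix $V$ of the DIG has $v_{ij}=1$ when this rate is positive.

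By Jensen's inequality, the rate vanishes exactly when $c_y=\hat c_y$ almost surely. Under Assumption 2, every state has positive probability. Moreover, every value of $X_i(0)$ has positive probability given the past of the other nodes, because all paths on $[-1,0]$ without simultaneous jumps have positive density. Therefore
$$v_{ij}=1\iff c_j\text{ depends on }x_i .$$

**Definition 1.** A *$\tau$-slow observer with $b$ probes and horizon $T$* takes readings at times $0\le t_1<t_2<\dots\le T$, with $t_{k+1}-t_k\ge\tau$. Each reading shows the values of at most $b$ nodes. The times and the nodes may be chosen adaptively and at random.

**Definition 2.** The *round-trip rate* of node $j$ is $\rho_j(x,y)=c_j(x,y)\,c_j(x^{j\to y},x_j)$. Let
$$\Psi_{ij}(x)=\sum_{a\ne x_i}\sum_{y\ne x_j}c_i(x,a)\big[\rho_j(x,y)-\rho_j(x^{i\to a},y)\big]^2 .$$
For any function $f$ of the state, write $\bar f=\frac1T\int_0^Tf(X(t))\,dt$. The *strength* of the link from $i$ to $j$ during the recording is $\bar\Psi_{ij}$.

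If $v_{ij}=0$, then $\Psi_{ij}\equiv0$. If $v_{ij}=1$, then $\Psi_{ij}\not\equiv0$ unless the rates satisfy a nontrivial polynomial equation. Section III-D shows that an exceptional edge can be invisible from its endpoints. We average along the realized trajectory because, without mixing, the network may avoid the states in which an edge acts.

**Definition 3.** A decision $\hat v_{ij}$ is an *$(\alpha,\eta)$-test* if, for every $m$-node network satisfying Assumptions 1–2 and every initial distribution,
$$P(\hat v_{ij}=1)\le\eta\ \text{ when }v_{ij}=0,\qquad P(\hat v_{ij}=0,\ \bar\Psi_{ij}\ge\alpha)\le\eta .$$

## III. Hypothesis Test from Slow Readings

**Theorem 1.**

*(a) There is $C=C(d,q)$ with the following property. Let $\tau\ge1$, $0<\alpha,\eta\le1/2$ and*
$$T\ge(1/\alpha)^{e^{C\tau}}\log(1/\eta).$$
*Then a $\tau$-slow observer with one probe, reading only nodes $i$ and $j$, has an $(\alpha,\eta)$-test. The same test works for every $m$.*

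*(b) Let $q=2$ and $d\ge4$. There are absolute constants $c,\alpha_0,\tau_0>0$ with the following property. Let $\tau\ge\tau_0$, $0<\alpha\le\alpha_0$ and*
$$\tau\le T\le(1/\alpha)^{e^{c\tau}}.$$
*Then, for some $m$, no $\tau$-slow observer has an $(\alpha,1/4)$-test, even with $m$ probes. This remains true if only acyclic networks with all rates at least $1/200$ are considered.*

Part (a) is proved in Section III-A and part (b) in Section III-B.

**Remark 1.** In the setting of (b) and for large $T$, the weakest uniformly detectable strength is $T^{-\gamma}$ with $\gamma=e^{-\Theta(\tau)}$. The sampling gap therefore changes the exponent of convergence. Replacing complete snapshots by one probe on two nodes can change only the constant in $\Theta(\tau)$.

### A. Estimation for a Single Edge

Let $\Pi_{j,y}$ be multiplication by the indicator of $\{x_j=y\}$. A *word* of length $p$ is a function
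$$W=\Pi_0A_1\Pi_1\cdots A_p\Pi_p\mathbf 1,\qquad \Pi_\ell=\Pi_{j_\ell,a_\ell},\quad A_\ell\in\{I,L\}.$$
Its *shape* is $(A_1,\dots,A_p)$. A word can be lengthened by repeating its last projection.

Fix $a\ne a'$ and $y\ne y'$, and put
$$U=\Pi_{i,a}L\Pi_{i,a'},\qquad J=\Pi_{j,y}L\Pi_{j,y'}L\Pi_{j,y}.$$
Since only one node jumps at a time,
$$Uf(x)=\mathbb 1[x_i=a]\,c_i(x,a')f(x^{i\to a'}),\qquad Jf(x)=\mathbb 1[x_j=y]\,\rho_j(x,y')f(x).$$
Expanding the square in Definition 2 gives
$$\Psi_{ij}=\sum_{a\ne a'}\sum_{y\ne y'}(J^2U-2JUJ+UJ^2)\mathbf 1. \tag{1}$$
Thus $\Psi_{ij}$, although it depends on the hidden nodes, is a combination of words of length 7 that mention only $i$ and $j$.

A word describes events separated by infinitesimal times. The next lemma expresses it through events separated by at least $\tau$.

**Lemma 1.** *Let $\tau\ge1$ and $0<\varepsilon\le1/2$. For each shape of length $p$ there is a finitely supported signed measure $\nu$ on $[\tau,4\tau]^p$ such that*
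$$\Big\|\int\Pi_0e^{s_1L}\Pi_1\cdots e^{s_pL}\Pi_p\mathbf 1\;d\nu(s)-W\Big\|\le\varepsilon$$
*for every word $W$ of that shape and every network satisfying Assumption 1. Moreover, $\|\nu\|\le(1/\varepsilon)^{e^{C\tau}}$ and $\|W\|\le B$, where $C$ and $B\ge1$ depend only on $p$ and $d$.*

*Proof:* See Appendix A. ∎

Given a family of words of length $p$, a *schedule with coverage $\pi$* is a random tuple $(S_0,\dots,S_p)$ of sets of at most $b$ nodes with the following property. For each word $W$ in the family, the event that $j_\ell\in S_\ell$ for all $\ell$ has probability $\pi_W\ge\pi$.

**Lemma 2.** *Let $\tau\ge1$ and $0<\varepsilon,\eta\le1/2$. Suppose that $N$ words of length $p$ have a schedule with coverage $\pi$, and that*
$$T\ge\pi^{-1}(1/\varepsilon)^{e^{C\tau}}\log(2N/\eta),\qquad C=C(p,d).$$
*Then a $\tau$-slow observer with $b$ probes can estimate all the averages $\bar W$ to within $\varepsilon$, with probability at least $1-\eta$.*

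*Proof:* Let $D=(4p+1)\tau$. Split $[0,T]$ into $n$ blocks of equal length $D'\in[8BD/\varepsilon,\,16BD/\varepsilon]$. In each block, draw the following afresh:

- a starting time, uniform on the initial part of length $D'-D$;
- a tuple $(S_0,\dots,S_p)$ from the schedule;
- a uniformly random shape, and then gaps $s$ from $|\nu|/\|\nu\|$, where $\nu$ is given by Lemma 1 with accuracy $\varepsilon/4$.

Read $S_0,\dots,S_p$ with these gaps. All consecutive readings are at least $\tau$ apart.

Fix a word $W$. In block $k$, set $Z_k=2^p\pi_W^{-1}\|\nu\|\operatorname{sign}\nu(\{s\})$ if the shape is that of $W$ and, for every $\ell$, reading $\ell$ shows node $j_\ell$ with value $a_\ell$. Otherwise set $Z_k=0$. Let $W_k$ be the average of $W(X(t))$ over the block.

Condition on the history of the whole network and of the observer before the block. By the Markov property and Lemma 1, the conditional mean of $Z_k-W_k$ has absolute value at most $\varepsilon/4+2BD/D'\le\varepsilon/2$. With $w=2^p\max\|\nu\|+B$, this variable is bounded by $w/\pi$ and has conditional second moment at most $2w^2/\pi$.

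Freedman's inequality [20] says that the mean of $n$ martingale differences, bounded by $a$ and with conditional variances at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp(-nx^2/(2\sigma^2+2ax))$. Hence
$$P\Big(\Big|\frac1n\sum_kZ_k-\bar W\Big|>\varepsilon\Big)\le2\exp\Big(-\frac{n\pi\varepsilon^2}{24w^2}\Big).$$
A union bound over the words, with $n=T/D'$ and a large enough $C$, completes the proof. ∎

*Proof of Theorem 1(a):* The words in (1) use three sequences of nodes, so one probe gives coverage $1/3$. The absolute values of their coefficients sum to at most $4q^4$. Lemma 2 with $\varepsilon=\alpha/(9q^4)$ yields an estimate within $4\alpha/9$ of $\bar\Psi_{ij}$, with probability at least $1-\eta$. Declare an edge when the estimate is at least $\alpha/2$. Since $\alpha,\eta\le1/2$ and $\tau\ge1$, all remaining factors can be absorbed into $C$. ∎

### B. Converse for a Single Edge

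We construct an edge whose coupling fluctuates in such a way that its effects on slow readings cancel.

Consider first two nodes $X\in\{0,1\}$ and $Y\in\{\pm1\}$, driven by a function $u$ with $|u|\le1$. They start from $(0,1)$ at time $t_0=-\tau$. At rate one, $X$ is redrawn uniformly. At rate one, $Y$ is redrawn with mean $X(t)u(t)$. Denote this law by $P_u$. Under $P_0$ the two nodes are independent.

Let $\mathcal K$ be the span of the five functions $r$, $e^{\pm r}-1$ and $e^{\pm2r}-1$. For $G\in\mathcal K$, define
$$Q_G(\varphi)=\iint\varphi(s)\varphi(s')\,G(|s-s'|)\,ds\,ds'.$$

**Lemma 3.** *Let $\tau\ge2$. Take finitely many bounded functions $\varphi_\ell$ supported in $[-\tau/2,\tau/2]$, and probabilities $p_\ell$, such that*
$$\sum_\ell p_\ell\,Q_G(\varphi_\ell)=0\quad\text{for all }G\in\mathcal K. \tag{2}$$
*Let*
$$u^\circ(t)=\sum_{n\in\mathbb Z}\sigma_n\,\varphi_{\ell_n}(t-n-\theta_n), \tag{3}$$
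*where the $\sigma_n$ are fair signs, the $\ell_n$ have law $p$, the $\theta_n$ are uniform on $[0,1]$, and all are independent. Suppose that $|u^\circ|\le1$. Then the readings of any $\tau$-slow observer of $(X,Y)$ have the same law under the mixture $\mathbb E P_{u^\circ}$ as under $P_0$.*

*Proof:* We may assume that the observer is deterministic and always reads both nodes. Fix a transcript $(t_k,x_k,y_k)_k$. Each interval $I_k=[t_{k-1},t_k]$ has length at least $\tau$.

Under $P_u$, the mean of $Y(t_k)$ given $x_{k-1}$, $y_{k-1}$ and $x_k$ is
$$e^{-|I_k|}y_{k-1}+\int_{I_k}e^{-(t_k-s)}\mu_k(s)u(s)\,ds,$$
where $\mu_k(s)=P(X(s)=1\mid x_{k-1},x_k)$. The function $\mu_k$ is proportional to $(1\pm e^{-(s-t_{k-1})})(1\pm e^{-(t_k-s)})$. Thus the likelihood ratio of the transcript, relative to $P_0$, is
$$\Lambda_u=\prod_k\Big(1+\int_{I_k}g_ku\Big),\qquad g_k\in\operatorname{span}\{1,e^s,e^{2s}\}, \tag{4}$$
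where the $g_k$ depend only on the transcript. We show that $\mathbb E\Lambda_{u^\circ}=1$.

Write $\int_{I_k}g_ku^\circ=\sum_n\sigma_nb_{k,n}$, where $b_{k,n}$ depends on $(\ell_n,\theta_n)$. Expand (4) and consider the product over a nonempty set $A$ of indices $k$. Each summand of (3) overlaps at most two of the intervals, and these are consecutive. Averaging over the signs therefore leaves only terms in which $A$ splits into pairs $\{k,k+1\}$, with one index $n$ for each pair and different indices for different pairs. Such a splitting of $A$ is unique if it exists.

By independence, each remaining term is a product of factors $\mathbb E[b_{k,n}b_{k+1,n}]$. This factor vanishes unless $t_k\in[n-\tau/2,\,n+1+\tau/2]$. The times $t_k$ belonging to different pairs are at least $2\tau>\tau+1$ apart. We may therefore drop the requirement that the indices differ, and the contribution of $A$ becomes the product, over its pairs, of
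$$\kappa_k=\sum_n\mathbb E[b_{k,n}b_{k+1,n}]=\int_{I_k}\int_{I_{k+1}}g_k(s)g_{k+1}(s')R(s'-s)\,ds'\,ds.$$
Here $R(r)=\sum_\ell p_\ell\int\varphi_\ell(z)\varphi_\ell(z+r)\,dz$, which vanishes for $r\ge\tau$. Since both intervals have length at least $\tau$,
$$\kappa_k=\int_0^\tau R(r)G(r)\,dr,\qquad G(r)=\int_0^rg_k(t_k-r+z)\,g_{k+1}(t_k+z)\,dz.$$

For $a,a'\in\{0,1,2\}$, the integral $\int_0^re^{a(z-r)+a'z}dz$ equals $r$ or $(e^{a'r}-e^{-ar})/(a+a')$. Hence $G\in\mathcal K$, and $\kappa_k=\frac12\sum_\ell p_\ell Q_G(\varphi_\ell)=0$. Only the empty set $A$ contributes. ∎

The signal $u^\circ$ is built from compactly supported pulses, whereas the mean values of a network are analytic in time. The next lemma approximates $u^\circ$ by an analytic signal. This step is the source of the double exponential.

**Lemma 4.** *Given $H\ge1$ and $0<s_0\le1/2$, there are $\tau_0\ge2$ and $\alpha_0>0$ with the following property. For $T\ge\tau\ge\tau_0$ and $0<\alpha\le\alpha_0$, there are random real functions $u^\circ$ and $u$ such that:*

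1. *$u^\circ$ satisfies the hypotheses of Lemma 3;*
2. *$u$ extends analytically to the strip $|\operatorname{Im}t|\le H$ and is bounded there by $s_0$;*
3. *$|u-u^\circ|\le\xi:=\alpha^{e^{\tau/(3H)}/5}$ on the real line;*
4. *$\frac1T\int_0^Tu^4\ge64\alpha$ with probability at least $7/8$.*

*Proof:* See Appendix B. ∎

Every such analytic signal can be generated by binary nodes.

**Lemma 5.** *There are absolute constants $H\ge1$ and $0<s_0\le1/2$ with the following property. Let $u$ be a real function satisfying item 2 of Lemma 4, and let $\varepsilon>0$. Then there is a finite acyclic network of $\pm1$-valued nodes, started at time $-\tau$, which satisfies Assumption 1 with $d=4$ and has all rates at least $1/200$. It has pairs of nodes $(h_n,h'_n)$ and weights $\lambda_n\ge0$, with $\sum_n\lambda_n\le1/2$, such that*
$$Z(t)=\sum_n\lambda_nX_{h_n}(t)X_{h'_n}(t)$$
*satisfies $|\mathbb EZ(t)-u(t)|\le\varepsilon$ on $[-\tau,T]$.*

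*Proof:* See Appendix C. ∎

*Proof of Theorem 1(b):* Take $H$ and $s_0$ from Lemma 5, take $u$ and $u^\circ$ from Lemma 4, and let $c=1/(4H)$. After increasing $\tau_0$ and decreasing $\alpha_0$, the bounds on $T$ give $(T+\tau)\xi\le1/16$.

The possible functions $u$ are bounded and equicontinuous on $[-\tau,T]$, so finitely many of them form an $\varepsilon$-net in the supremum norm. For each member of the net, take $M$ independent copies of the network of Lemma 5. Call the union of all these copies the *environment*. Add the nodes $X$ and $Y$, started from $(0,1)$ at time $-\tau$, with $X$ redrawn uniformly. The networks to be compared differ only in the update of $Y$:

- In $\mathcal N_0$, node $Y$ is redrawn uniformly.
- In $\mathcal N_u$, node $Y$ picks uniformly one of the $M$ copies belonging to the member of the net nearest to $u$. With probability $\lambda_n$ it is redrawn with mean $X\,X_{h_n}X_{h'_n}$, using that copy. With the remaining probability it is redrawn uniformly.

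These networks have the same nodes, are acyclic, satisfy Assumption 1 with $d=4$, and have all rates at least $1/200$. The initial distribution of each is the law it has reached at time $0$.

Let $Z_M(t)$ be the average of $Z(t)$ over the $M$ copies used by $Y$. Then
$$\mathbb E|Z_M(t)-u(t)|\le\varepsilon':=2\varepsilon+M^{-1/2}.$$
Choose $\varepsilon$ and $M$ so that $(T+\tau)\varepsilon'\le1/16$ and $\varepsilon'\le\alpha/8$.

Given the environment, the pair $(X,Y)$ in $\mathcal N_u$ has law $P_{Z_M}$. Couple it, update by update, with a pair of law $P_{u^\circ}$ that is independent of the environment. The coupling fails with probability at most $(T+\tau)(\varepsilon'+\xi)\le1/8$. For the second pair, reading the environment only supplies the observer with independent randomness, so Lemma 3 applies.

An $(\alpha,1/4)$-test outputs $0$ in $\mathcal N_0$ with probability at least $3/4$. It therefore outputs $0$ in $\mathcal N_u$ with probability at least $5/8$, on average over $u$.

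In $\mathcal N_u$, node $X$ flips at rate $1/2$ and the round-trip rate of $Y$ is $(1-XZ_M^2)/4$. Thus $\Psi_{XY}=Z_M^4/32$, and
$$\mathbb E\Big|\bar\Psi_{XY}-\frac1{32T}\int_0^Tu^4\Big|\le\varepsilon'.$$
By item 4 of Lemma 4 and Markov's inequality, $\bar\Psi_{XY}\ge\alpha$ with average probability at least $3/4$. Some $\mathcal N_u$ therefore has
$$P(\hat v_{XY}=0,\ \bar\Psi_{XY}\ge\alpha)\ge3/8,$$
which contradicts Definition 3. ∎

### C. Hypothesis Test over an Entire Graph

As in [6], let $V^*$ be a hypothesized adjacency matrix. Let $P_D$ be the probability of accepting it when $V=V^*$, and $P_F$ the probability of accepting it when $V\ne V^*$. We now fix $\tau\ge1$ and study the dependence on $m$ and on the number $b\le m$ of probes.

**Assumption 3.** Every node has at most $d$ parents, and all rates are at least $\delta>0$. For every edge from $i$ to $j$, there are $x,a,y$ with $|\rho_j(x,y)-\rho_j(x^{i\to a},y)|\ge\beta>0$.

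**Theorem 2.** *Consider $\tau$-slow observers with $b$ probes, and networks satisfying Assumptions 1–3 with arbitrary initial distribution. Let $0<\eta\le1/2$. There is $C=C(d,q,\delta,\beta,\tau)$ such that the following hold.*

*(a) If $T\ge C(m/b)\log(m/\eta)$, any $V^*$ of in-degree at most $d$ can be tested with $P_D\ge1-\eta$ and $P_F\le\eta$.*

*(b) If $T\ge C(m/b)^2\log(m/\eta)$, then $V$ can be recovered with probability at least $1-\eta$.*

*(c) Let $q=2$, $d\ge1$, $\delta\le1/4$ and $\beta\le1/16$, and let $m$ exceed an absolute constant. Testing the empty graph with both errors at most $1/4$ requires $T+1\ge(m-1)/(2b)$. Recovering $V$ with probability at least $3/4$ requires $T+1\ge c\,(m/b)^2/\log m$, where $c>0$ is absolute.*

*Proof:* Fix a set of at most $2d+1$ nodes and a configuration of that set. Consider the following event in a unit time interval. Each node of the set that has the wrong value rings exactly once, in the first half, and moves to the right value. The other nodes of the set do not ring. From any state, this event has probability at least $p_1=(\delta/(2e))^{2d+1}$.

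By a Chernoff bound and a union bound, all such configurations are then occupied for a fraction at least $p_0=p_1/8$ of the recording. This holds with probability at least $1-\eta/2$ once $T\ge C\log(m/\eta)$, and we work on this event. In particular, every edge has $\bar\Psi_{ij}\ge p_0\delta\beta^2$.

For (b), draw two independent uniform sets of $b$ nodes. Let them play the roles of $i$ and $j$ in one of the three node sequences of (1), chosen at random. This schedule has coverage $(b/m)^2/3$ for the words of all pairs. Apply Lemma 2 and threshold the estimated strengths at $p_0\delta\beta^2/2$.

For (a), we check that a node has no further parent without searching for one. Let $S$ consist of $j$ and its parents in $V^*$. For $s\in\mathcal X^S$, $y\ne s_j$ and $k=0,1,2$, the function $\mathbb 1[x_S=s]\,\rho_j(x,y)^k$ is a word, obtained by applying projections to $J^k\mathbf 1$. Let $M_k(s,y)$ be its time average, and put
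$$\Delta_j=\sum_{s,y}\Big(M_2(s,y)-\frac{M_1(s,y)^2}{M_0(s,y)}\Big).$$
This is the variance of the round-trip rates left unexplained by $x_S$.

If $S$ contains all true parents of $j$, then $\Delta_j=0$. Suppose instead that a parent $i$ is missing. Then two configurations of $S$ together with the true parents differ only at $i$ and have round-trip rates at least $\beta$ apart. Both are occupied for a fraction at least $p_0$, so $\Delta_j\ge p_0\beta^2/2$.

Accept $V^*$ if every estimated $\Delta_j$ is below $p_0\beta^2/4$ and every edge of $V^*$ has estimated strength above $p_0\delta\beta^2/2$. Since $M_0\ge p_0$, it suffices to estimate the words to a constant accuracy. Only a bounded number of words is attached to each node $j$. Choosing $b$ nodes at random, and one attached word at random for each, gives a schedule with coverage of order $b/m$. Lemma 2 now proves (a).

Part (c) is proved in Appendix D. ∎

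### D. Two Examples

*Readings on a grid do not suffice.* Let $q=2$ and $d\ge4$, and suppose that all reading times are multiples of $\tau$. By counting dimensions, there is a nonzero trigonometric polynomial $u$ of period $\tau$ with $\int_0^\tau e^{as}u(s)\,ds=0$ for $a=0,1,2$. Scale it so that Lemma 5 applies. By (4), $\Lambda_u=1$ for every transcript.

The proof of Theorem 1(b), with $u^\circ=u$, now applies to $\alpha=\frac1{128\tau}\int_0^\tau u^4$. It shows that no $(\alpha,1/4)$-test valid for all $m$ exists at any horizon $T\ge\tau$.

*Some edges are invisible from their endpoints.* Let $X,Y\in\{\pm1\}$ be redrawn uniformly, and let $Z\in\{\pm1\}$ be redrawn with mean $XY/2$. The stationary law is $(1+xyz/6)/8$. Reverse time, as in the standard proof of Burke's theorem [21]. The reversed chain satisfies Assumptions 1–2 with $d=2$, and in it $Y$ flips at rate
$$\frac12\cdot\frac{1-xyz/6}{1+xyz/6}.$$
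This rate depends on $x$, so there is an edge from $X$ to $Y$. Yet the pair $(X,Y)$ still has the law of two isolated nodes. Here the round-trip rate is constant and $\Psi_{XY}\equiv0$. Any test based on the endpoints must therefore exclude some edges, as Definition 2 does.

## IV. Summary and Remarks

For asynchronous networks with local updates, the worst-case time needed to test an edge of round-trip strength $\alpha$ from $\tau$-slow readings is $(1/\alpha)^{\exp(\Theta(\tau))}$. One probe on the two endpoints attains this order. For binary nodes with $d\ge4$, large $\tau$ and small $\alpha$, complete snapshots cannot improve it. Under Assumption 3, testing a whole graph is quadratically cheaper than learning it, up to logarithmic factors.

The converse in Theorem 1 uses a very large network, a nonstationary initial distribution, and a target with many parents. We do not know whether the double exponential persists for stationary networks or under Assumption 3. The constants $c$ and $C$ are far apart, and the logarithmic factors in Theorem 2 are not matched.

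## Appendix A: Proof of Lemma 1

Call $f$ *$r$-local* if $f=\sum_\ell\lambda_\ell f_\ell$, where $\sum_\ell|\lambda_\ell|\le1$ and each $f_\ell$ is bounded by one and depends on at most $r$ nodes. By Assumption 1, if $f$ is $r$-local then $Lf/(2r)$ is $(r+d)$-local. Since $e^{tL}$ is a contraction, for all $t\ge0$ we have
$$\Big\|\frac{d^n}{dt^n}e^{tL}f\Big\|\le\|L^nf\|\le n!\,R^n,\qquad R=2\max(r,d). \tag{5}$$
The argument below is a discrete form of analytic continuation along a strip, whose loss of accuracy is classical [22].

*One gap.* Let $h=1/(4R)$ and $s_k=h(1+k/N)$ for $1\le k\le N$. Let $w_k$ be the Lagrange weights for extrapolating from these points to $0$, and set $E_N=\sum_kw_ke^{s_kL}$. Then
$$\sum_k|w_k|\le\sum_k\frac{(2N)^{N-1}}{(k-1)!\,(N-k)!}=\frac{(4N)^{N-1}}{(N-1)!}\le16^N .$$
For $r$-local $f$, the interpolation remainder and (5) give $\|E_Nf-f\|\le(2hR)^N=2^{-N}$.

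Let $M=\lceil\tau/h\rceil$, $N_l=6^{l-1}N$ and $E=E_{N_1}\cdots E_{N_M}$. This is a combination of operators $e^{sL}$ with $s\in[\tau,3\tau]$, of total absolute weight at most $2^{6^MN}$. Telescoping gives
$$\|Ef-f\|\le\sum_{l=1}^M16^{N_1+\dots+N_{l-1}}\,2^{-N_l}=\sum_{l=1}^M2^{-(N_l+4N)/5}\le2^{1-N}.$$
With $\zeta=2^{-N/2}$, the operator $E'=\zeta^{-1}(e^{\zeta L}-I)E$ uses times in $[\tau,4\tau]$, and
$$\|E'f-Lf\|\le2\zeta^{-1}2^{1-N}+\zeta R^2=(4+R^2)\,2^{-N/2}.$$
Take $N$ of order $\log(1/\varepsilon)$. Both $I$ and $L$ are then approximated on $r$-local functions to accuracy $\varepsilon$, with total weight at most $\varepsilon^{-\Gamma}$. Here $\Gamma=e^{C_1\tau}$ and $C_1=C_1(r,d)$.

*Several gaps.* Let $r=(p+1)(d+1)$ and $B=(2r)^p$. Every tail $\Pi_\ell A_{\ell+1}\cdots\Pi_p\mathbf 1$ of the word is $B$ times an $r$-local function. In particular, $\|W\|\le B$.

Replace $A_1,\dots,A_p$ by their approximations from left to right, so that each replacement acts on an unchanged tail. Use the accuracies $\varepsilon_1=\varepsilon/(pB)$ and $\varepsilon_{\ell+1}=\varepsilon_\ell^{1+\Gamma}$. The factors already replaced before step $\ell$ have total weight at most $\varepsilon_1/\varepsilon_\ell$. That step therefore adds an error of at most $B\varepsilon_1=\varepsilon/p$.

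Let $\nu$ be the product of the $p$ signed measures. It does not depend on the network or on the projections, and
$$\|\nu\|\le\varepsilon_1^{-(1+\Gamma)^p}\le(1/\varepsilon)^{e^{C\tau}}.\qquad∎$$

## Appendix B: Proof of Lemma 4

All constants in this appendix depend only on $H$ and $s_0$.

*Pulses that cancel.* Let $\mathbf Q(\varphi)\in\mathcal K^*$ be the functional $G\mapsto Q_G(\varphi)$. The map $\mathbf Q$ is continuous on $L^1(e^{2|t|}dt)$. We claim that the vectors $\mathbf Q(P\,\mathbb 1_{[-1,1]})$, for real polynomials $P$, generate $\mathcal K^*$ as a convex cone.

Otherwise some $G\ne0$ in $\mathcal K$ has $Q_G\ge0$ on these functions, and hence on all of $L^1[-1,1]$. Let $\varphi$ approach the sum or the difference of unit masses at $0$ and at $r\in(0,1)$. Since $G(0)=0$, we get $\pm2G(r)\ge0$. So $G$ vanishes on $(0,1)$ and therefore everywhere, a contradiction.

Consequently there are finitely many nonzero polynomials $P_\ell$ such that $0$ lies in the interior of the convex hull of the vectors $\mathbf Q(P_\ell\mathbb 1_{[-1,1]})$.

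*An analytic window.* Let
$$\psi(t)=2^{-\cosh(t/H)/\cosh(1/H)},\qquad\Phi_K=\sum_{k\ge K/2}\binom Kk\psi^k(1-\psi)^{K-k}.$$
On the real line $0<\psi<1$, and $\psi>1/2$ exactly when $|t|<1$. Markov's inequality and the law of large numbers give
$$0\le\Phi_K\le2\psi,\qquad\Phi_K\to\mathbb 1_{[-1,1]}\ \text{ a.e. as }K\to\infty. \tag{6}$$
On the strip $|\operatorname{Im}t|\le H$ we have $|\psi(t)|\le\psi(\operatorname{Re}t)^{1/2}\le1$, because $\cos1>1/2$. Hence
$$|\Phi_K(t)|\le3^K\psi(\operatorname{Re}t)^{1/2}. \tag{7}$$
Finally, for real $|t|\ge\tau/2$, $K\ge4$ and $\tau\ge\tau_0$,
$$\Phi_K(t)\le2^K\psi(t)^{K/2}\le\psi(t)\big(2\psi(\tau/2)^{1/4}\big)^K\le\psi(t)\exp\big(-Ke^{\tau/(3H)}\big). \tag{8}$$

*The signals.* Let $\phi_\ell=P_\ell\Phi_K$ and $\phi^\circ_\ell=\phi_\ell\mathbb 1_{[-\tau/2,\tau/2]}$. By (6) and dominated convergence, there are $K_0\ge4$ and $v>0$ such that the following holds for all $K\ge K_0$ and $\tau\ge2$. The origin lies in the convex hull of the $\mathbf Q(\phi^\circ_\ell)$, and $\int\phi_\ell^2\ge v$ for every $\ell$. Choose probabilities $p_\ell$ that satisfy (2) for the $\phi^\circ_\ell$.

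Form the series (3) from the $\phi_\ell$ and from the $\phi^\circ_\ell$, using the same random variables. Call the sums $\tilde u$ and $\tilde u^\circ$, and set
$$u=\gamma3^{-K}\tilde u,\qquad u^\circ=\gamma3^{-K}\tilde u^\circ.$$
By (7) and (8), a small enough constant $\gamma>0$ ensures items 1 and 2, together with
$$|u-u^\circ|\le\exp(-Ke^{\tau/(3H)}).$$

The variable $\frac1T\int_0^T\tilde u^2$ has mean $\sum_\ell p_\ell\int\phi_\ell^2\ge v$. By (6), $|\phi_\ell(t)|\le Ce^{-|t|}$ uniformly in $K$. Redrawing the $n$-th pulse therefore changes this variable by at most
$$a_n=\frac CT\int_0^Te^{-|t-n|}\,dt.$$
We have $\max_na_n=O(1/T)$ and $\sum_na_n=O(1)$. By the Efron–Stein inequality, the variance is at most $\sum_na_n^2=O(1/T)$. Since $T\ge\tau_0$, Chebyshev's inequality shows that the variable is at least $v/2$ with probability at least $7/8$, if $\tau_0$ is large. On that event, by Cauchy–Schwarz,
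$$\frac1T\int_0^Tu^4\ge\gamma^4\,81^{-K}\,v^2/4 .$$

Let $K$ be the largest integer for which the right-hand side is at least $64\alpha$. This gives item 4. For small $\alpha_0$ we have $K\ge K_0$ and $K\ge\frac15\log(1/\alpha)$, which gives item 3. ∎

## Appendix C: Proof of Lemma 5

A *gate* is a function of at most four variables that is affine in each of them and bounded by one on the cube $[-1,1]^4$. Call a class $\mathcal C$ of smooth functions $\mathbb R\to[-1,1]$ *closed* if every $v\in\mathcal C$ satisfies a finite identity
$$v+v'=\sum_\ell\lambda_\ell\,g_\ell(v_{\ell1},\dots,v_{\ell4}),\qquad\lambda_\ell\ge0,\quad\sum_\ell\lambda_\ell\le0.99, \tag{9}$$
with gates $g_\ell$ and arguments in $\mathcal C$.

*Members of a closed class are limits of node means.* For $v\in\mathcal C$, define a tree of depth $D$ recursively. At depth zero, the single node is redrawn uniformly. At depth $D\ge1$, each argument of each gate in (9) is supplied by the root of its own separate tree of depth $D-1$.

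When the new root rings, it chooses $\ell$ with probability $\lambda_\ell$. It is then redrawn from $\{\pm1\}$ with mean equal to $g_\ell$ of the supplied values. With the remaining probability it is redrawn uniformly, so all rates are at least $1/200$. The nodes start independently at time $-\tau$, each with mean equal to the value of its function at that time.

The subtrees are independent and the gates are affine in each variable. Hence the mean $\mu$ of the root satisfies (9) with the arguments replaced by the means of the supplying roots. Let $e_D(t)$ be the supremum of $|\mu(t)-v(t)|$ over $v\in\mathcal C$. A gate is 1-Lipschitz in each variable, so $e_D(t)\le4\int_{-\tau}^te_{D-1}$. Since $e_0\le2$,
$$e_D\le2\,(4(T+\tau))^D/D!\longrightarrow0\quad\text{on }[-\tau,T].$$

We now construct a closed class from two kinds of functions. The majority gate serves as an amplifier, as in [23]. We use
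$$\operatorname{maj}(x_1,x_2,x_3)=\tfrac12(x_1+x_2+x_3-x_1x_2x_3),$$
$$g(x,y_1,y_2,y_3)=\tfrac12\,x\,(1-y_1y_2-y_1y_3-y_2y_3).$$
Both take values $\pm1$ at the vertices of the cube, so both are gates.

*Carriers.* These are the functions $A(\omega)\cos(\omega t+\theta)$, for $\omega\ge0$ and any phase $\theta$, where
$$A(\omega)=\tfrac12\ \ (\omega\le\tfrac18),\qquad A(2\omega)=\frac{A(\omega)^2}{4\,|1+2\mathrm i\omega|}\ \ (\omega>\tfrac1{16}).$$
Write $z=x+\mathrm iy=A(\omega)e^{\mathrm i(\omega t+\theta)}$. If $\omega\le1/8$, then $x^2+y^2=1/4$, and therefore
$$x+x'=\tfrac{24}{37}\operatorname{maj}(x,x,x)+\tfrac8{37}\,g(x,y,y,y)+\omega\,(-y).$$
The weights sum to at most $32/37+1/8<0.99$.

For higher frequencies, $\tilde z=z^2/(4(1+2\mathrm i\omega))$ satisfies $\tilde z+\tilde z'=z^2/4$. Its real part thus obeys (9) with right-hand side $\frac14x\cdot x+\frac14(-y\cdot y)$. So the carriers form a closed class.

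If $\omega=2^k\omega_*$ with $\omega_*\in(\frac1{16},\frac18]$, the recursion gives
$$2^{-k}\log\frac1{A(\omega)}\le\log2+\sum_{l\ge1}2^{-l}\log(4+2^{l-1})<\infty.$$
Hence $A(\omega)\ge e^{-C_0(1+\omega)}$ for all $\omega\ge0$, with an absolute constant $C_0$. Set $H=C_0+1$.

*Splitting into bands.* Let $\omega_0=1/24$. Fix a smooth, real, even function $\chi$, compactly supported in $(-\omega_0,\omega_0)$, with $\sum_n\chi(\omega-n\omega_0)=1$. Let $\kappa$ be the function whose Fourier transform is $\chi$. For bounded $f$, put
$$f_n=\kappa*(e^{-\mathrm in\omega_0t}f).$$
The spectrum of $f_n$, that is, the support of its Fourier transform, lies in $[-\omega_0,\omega_0]$. Also $\|f_n\|\le\|\kappa\|_1\|f\|$, and $f=\sum_nf_ne^{\mathrm in\omega_0t}$ as tempered distributions. For real $f$ this reads
$$f=\sum_{n\ge0}\big(a_n(t)\cos n\omega_0t+b_n(t)\sin n\omega_0t\big), \tag{10}$$
where $a_n$ and $b_n$ are real, have spectrum in $[-\omega_0,\omega_0]$, and are bounded by $2\|f_n\|$.

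*Envelopes.* These are the real functions with spectrum in $[-\omega_0,\omega_0]$ that are bounded by a small constant $a$. For an envelope $v$, Bernstein's inequality gives $\|v'\|\le\omega_0a$. Thus $w=\frac45(v+v')$ is again an envelope, and
$$v+v'=\tfrac56\operatorname{maj}(w,w,w)+\tfrac5{12}w^3 .$$
The spectrum of $w^3$ lies in $[-\frac18,\frac18]$, so its expansion (10) has $n\le3$. It is therefore a sum of at most eight terms, each equal to $4\|\kappa\|_1a^2$ times the product of an envelope and a carrier. For small enough $a$, the total weight is at most $0.99$. Carriers and envelopes together form a closed class.

*Synthesis of $u$.* The function $\kappa$ is entire and decays rapidly along horizontal lines. Shifting the contour in the convolution gives $\|u_n\|\le Cs_0e^{-H|n|\omega_0}$. So the expansion (10) of $u$ converges uniformly. Each of its terms is the product of an envelope and a carrier, times a weight of at most
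$$\frac{2Cs_0e^{-Hn\omega_0}}{a\,A(n\omega_0)}\le C's_0e^{-n\omega_0}.$$
Choose $s_0\le1/2$ so that these weights sum to at most $1/2$.

Truncate the series, and realize each remaining factor by the root of a separate, sufficiently deep tree. The roots are independent, so the mean of each product is the product of the means. ∎

## Appendix D: Proof of Theorem 2(c)

Use the alphabet $\{0,1\}$. A node without a parent is redrawn uniformly. A node with parent $i$ is redrawn so that it equals $1$ with probability $1/2+x_i/4$. Assumption 3 then holds with $\delta=1/4$ and $\beta=1/16$. We take the networks to be stationary. The observer has at most $T+1$ reading times.

*Testing.* In the empty network, some node $j\ne1$ is read with probability at most $(T+1)b/(m-1)$. Adding an edge from $1$ to $j$ changes only the trajectory of $j$. The two laws of the transcript are therefore within that distance in total variation. A test with both errors at most $1/4$ needs this distance to be at least $1/2$.

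*Recovery.* We may assume $T\le m^2$. Let $k=\lfloor m/3\rfloor$, and choose disjoint sets of $k$ targets and $2k$ sources. Assign a parent to each target by a uniformly random injection $f$ into the sources.

Let $\Lambda=10\log m$. Define a modified model in which a node has the default value $0$ whenever its clock has not rung during the last $\Lambda$ time units. Targets use the modified values of their parents. Cover $[-2\Lambda,T]$ by intervals of length $\Lambda/2$. The two models give the same readings if every clock rings in every such interval, and this fails with probability at most $m(m^2+5)m^{-5}\le1/12$.

The observer thus recovers $f$ in the modified model with probability at least $2/3$. By fixing its random choices, we may take it to be deterministic.

Fix a target $j$ and the values of $f$ at the other targets. Then $f(j)$ is uniform over the $k+1$ unused sources. Let $P^i$ be the law when $f(j)=i$, and let $P^0$ be the law when the parent of $j$ is an extra source that cannot be read. Put
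$$K=\Big\lfloor\frac{k}{8b(4\Lambda+1)}\Big\rfloor.$$
Stop the observer, without output, just before its $(K+1)$-th reading of $j$. Say that a source is *hit* if the stopped observer reads it within time $2\Lambda$ of a reading of $j$.

A reading of $i$ at time $t$ depends only on the rings and draws of $i$ in $(t-\Lambda,t]$. A reading of $j$ at time $t'$ uses those of its parent only in $(t'-2\Lambda,t']$. For a fixed transcript in which $i$ is not hit, these time sets are disjoint, and so the corresponding rings and draws are independent. Such a transcript has the same probability under $P^i$ and $P^0$.

Let $E_i$ be the event that $i$ is hit or is output as the parent of $j$. Taking complements gives $P^i(E_i)=P^0(E_i)$. At most $Kb(4\Lambda+1)$ sources are hit, so for large $m$,
$$\frac1{k+1}\sum_iP^i(E_i)\le\frac{Kb(4\Lambda+1)+1}{k+1}\le\frac14 .$$

The original observer therefore succeeds while reading $j$ at most $K$ times with probability at most $1/4$. It follows that it reads $j$ more than $K$ times with probability at least $1/3$. Summing over the targets gives
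$$(T+1)\,b\ge\frac{k(K+1)}3\ge\frac{k^2}{24\,b\,(4\Lambda+1)},$$
which is the stated bound. ∎
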